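# When the Response Error Changes the Rate: Errors-in-Variables Regression with Sums of Uniform Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study pointwise regression estimation when the covariate error is a sum of $\gamma$ uniform variables, the local Hölder smoothness is $\beta$, and the design has only $r\ge 0$ bounded moments. Let $\kappa=(2\gamma-2-r)_+/(r+1)$. For normal response errors, the minimax rate of the squared error in probability is $n^{-2\beta/(2\beta+2\gamma+1+(\beta+1)\kappa)}$. For an independent response error with a known, ordinary smooth density of order $\alpha\ge1$, this rate can be improved by a power of $n$ if and only if $2\alpha-3<\kappa$. In particular, Laplace errors are easier than normal errors in this sense exactly when $r<\gamma-3/2$. The improved minimax rate is $n^{-2\beta/(2\gamma+1+\kappa+\beta(2\alpha-1))}$ for $\beta\le1$, and also for $1<\beta\le2$ under an explicit condition that holds whenever $r\ge2$. The lower bounds require the constants defining the function class to be generous enough.

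**Keywords:** errors in variables; zeros of the characteristic function; heavy tails; response error; minimax rate

**MSC:** 62G08; 62G20; 62C20

## 1. Introduction

We observe i.i.d. pairs $(W_1,Y_1),\dots,(W_n,Y_n)$ from the model

$$W_i=X_i+\delta_i,\qquad Y_i=m(X_i)+\epsilon_i. \tag{1}$$

Here $X_i,\delta_i,\epsilon_i$ are mutually independent, $E\epsilon_i=0$ and $E\epsilon_i^2<\infty$. The covariate error $\delta_i$ is a sum of $\gamma$ independent $U(-\theta,\theta)$ variables, with $\gamma$ and $\theta$ known. Its characteristic function has real zeros of multiplicity $\gamma$. The density $f$ of $X_i$ is unknown, and we wish to estimate $m(x)$.

For a covariate error whose characteristic function decays with order $\gamma$ and has no zeros, the standard squared-error rate is $n^{-2\beta/(2\beta+2\gamma+1)}$ ([1,2]). Hall and Meister [3] and Delaigle and Meister [4] allow zeros. Belomestny and Goldenshluger [5] use the Laplace transform for density deconvolution and show that, for our $\delta$, the standard rate requires $2\gamma-2$ moments. Goldenshluger and Kim [6] find the slower density rates under a pointwise tail bound. Guo and Bai [7] bring the Laplace transform to model (1). With $2\gamma-2$ design moments and only local smoothness, their ratio estimator attains the standard rate.

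The estimator in [7] is linear in the responses, and its analysis uses only two conditional moments of $\epsilon$. Yet model (1) makes $\epsilon$ independent of $X$. We ask whether the law of $\epsilon$ can restore some of the accuracy lost to the zeros when the design has heavy tails.

Without covariate errors, nonregular one-sided response errors are known to give faster rates ([8,9]). We find that in model (1) even regular laws with finite Fisher information do so. Let $\alpha$ be the decay order of the characteristic function of $\epsilon$, and put

$$\kappa=\frac{(2\gamma-2-r)_+}{r+1},\qquad D=2\beta+2\gamma+1+(\beta+1)\kappa,\qquad \lambda=\kappa+3-2\alpha. \tag{2}$$

The rate $n^{-2\beta/D}$ is attainable for every law of $\epsilon$, and it is minimax for normal errors. For a known law satisfying Definition 3, a polynomial improvement is possible if and only if $\lambda>0$. The minimax rate is then $n^{-2\beta/(D-\beta\lambda)}$, provided that

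$$\beta\le2\qquad\text{and}\qquad \beta\lambda\le 2+\kappa+\frac{2\gamma-1}{\beta+1}. \tag{3}$$

Since $\lambda\le\kappa+1$ and $\kappa\le(2\gamma-1)/(r+1)$, condition (3) holds if $\beta\le1$. It also holds if $\beta\le 2$ and either $r\ge2$ or $\kappa=0$. All optimality statements assume that the class constants are as in Theorem 3.

Section 2 defines the function class and the conditions on $\epsilon$. Section 3 constructs the estimators, Section 4 proves their rates, and Section 5 gives the lower bound.

## 2. Preparation

Write $\hat g(z)=\int g(t)e^{-zt}dt$ for the bilateral Laplace transform, and put $p=mf$. We use the class of [7], extended to $r=0$.

**Definition 1.** *Let $\beta,\sigma,A,B,C_1,C_2,C_3>0$ and $r\ge0$, and let $\lfloor\beta\rfloor$ be the largest integer below $\beta$. The class $\mathscr P=\mathscr P_{\beta,r;x}$ consists of the pairs $(m,f)$ with $|m(x)|\le C_1$, $f(x)\ge C_2$ and $\|m\|_\infty\le C_3$ such that both $g=f$ and $g=p$ satisfy*

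$$|g^{(\lfloor\beta\rfloor)}(t)-g^{(\lfloor\beta\rfloor)}(t')|\le A|t-t'|^{\beta-\lfloor\beta\rfloor}\qquad(t,t'\in[x-\sigma,x+\sigma]),$$

$$\|g\|_\infty\le B,\qquad \int|t|^{r_1}|g(t)|\,dt\le B\quad(0<r_1\le r).$$

For $r=0$ there is no tail condition.

**Definition 2.** *An estimator $\hat m$ attains the rate $\varepsilon_n$, in the weak sense of [2], if*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\mathscr P}P\big[|\hat m-m(x)|^2\ge C\varepsilon_n\big]=0.$$

*An attainable rate is minimax if, for some $c>0$,*

$$\liminf_{n\to\infty}\inf_{\hat m}\sup_{\mathscr P}P\big[|\hat m-m(x)|^2\ge c\,\varepsilon_n\big]>0. \tag{4}$$

An affine change of the covariate affects only constants, so all constructions and proofs take $x=0$ and $\theta=1/2$. The letter $c$ denotes varying positive constants that do not depend on $n$ or $(m,f)$.

By interpolation, the derivatives of $f$ and $p$ up to order $\lfloor\beta\rfloor$ are uniformly bounded on $[-\sigma,\sigma]$. Hence, on a fixed neighbourhood of $0$, we have $f\ge C_2/2$, and $m=p/f$ has uniformly bounded $\beta$-Hölder norm.

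When $\epsilon$ has a density $f_\epsilon$, define for $\rho>0$

$$\bar f(y)=\frac1{4\rho}\int_{-2\rho}^{2\rho}f_\epsilon(y-z)\,dz,\qquad \|g\|_*^2=\int\frac{g^2}{\bar f},\qquad \Delta_\tau^kg(y)=\sum_{i=0}^k(-1)^i\binom ki g(y-i\tau),$$

with $0/0=0$. The next conditions are the two sides of ordinary smoothness.

**Definition 3.** *Let $\alpha\ge1$.*

*(E1) The density $f_\epsilon$ is bounded, and $|\hat f_\epsilon(iv)|\ge c(1+|v|)^{-\alpha}$ for all real $v$.*

*(E2) There is an integer $k\ge2$ such that, for every $\rho>0$ and some $c=c(\rho)$,*

$$\|f_\epsilon(\cdot-z)\|_*\le c,\qquad \|\Delta^k_\tau f_\epsilon(\cdot-z)\|_*^2\le c\,\tau^{2\alpha-1}\qquad(0\le z\le z+k\tau\le\rho).$$

**Example 1.** A centred gamma law with shape $\alpha\ge1$ satisfies both conditions. After shifting and scaling, $f_\epsilon(y)\propto y^{\alpha-1}e^{-y}$ for $y>0$, and (E1) is clear. Take $k\ge\max(\alpha,2)$. Then $\Delta^k_\tau f_\epsilon(y-z)$ vanishes for $y<z$, and its modulus is at most

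- $c\tau^{\alpha-1}$ on $[z,z+2k\tau]$;
- $c\tau^k(y-z)^{\alpha-1-k}$ on $[z+2k\tau,2\rho+1]$;
- $c\tau^kf_\epsilon(y)$ beyond $2\rho+1$.

Also, $\bar f\ge c$ on $[0,2\rho+1]$, and $\bar f\asymp f_\epsilon\asymp f_\epsilon(\cdot-z)$ beyond it. Integration gives (E2).

**Example 2.** A Laplace law satisfies both conditions with $\alpha=k=2$. Indeed, $\bar f\asymp f_\epsilon$, and the second difference is $O(\tau)$ on $[z,z+2\tau]$ and $O(\tau^2f_\epsilon(y))$ elsewhere.

**Example 3.** A normal law satisfies (E2) for every $\alpha$. Take $k\ge\max(\alpha,2)$, and use $\bar f\ge cf_\epsilon$ and $|\Delta_\tau^kf_\epsilon(y-z)|\le c\tau^ke^{c|y|}f_\epsilon(y)$.

## 3. Kernel Estimators

Fix a kernel $K\in C^\infty$ supported in $[-1,1]$, with $\int K=1$ and vanishing moments of orders $1,\dots,k_0$, where $k_0\ge\max(\beta,2)$. Fix also an even function $b\in C^\infty$ with $0\le b\le1$, $b=1$ on $[-1,1]$, and support in $[-2,2]$.

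For a smooth $g$ supported in $[-1/4,1/4]$ and an integer $N\ge1$, set

$$L_{g,N}(w)=\sum_{l\ge0}\binom{l+\gamma-1}{\gamma-1}\,b(l/N)\,g^{(\gamma)}(w-\gamma/2-l).$$

This is the inverse Laplace transform series of [5,7], with a smooth cut-off in place of a sharp one.

**Lemma 1.** *There are numbers $|d_l|\le c/N$ such that*

$$EL_{g,N}(t+\delta)=g(t)+\sum_{N<l\le2N+\gamma}d_l\,g(t-l). \tag{5}$$

*Moreover, $EL_{g,N}(W)^2\le cN^{\kappa(r+1)}\|g^{(\gamma)}\|_2^2$ on $\mathscr P$.*

**Proof.** Let $c_l$ be the coefficients of $L_{g,N}$, with $c_l=0$ for $l<0$, and let $\nabla c_l=c_l-c_{l-1}$. Integrating over the $\gamma$ uniform variables gives

$$Eg^{(\gamma)}(t+\delta-\gamma/2)=\sum_{i=0}^\gamma(-1)^i\binom\gamma ig(t-i).$$

So the coefficient of $g(t-l)$ in $EL_{g,N}(t+\delta)$ is $d_l=\nabla^\gamma c_l$. The binomial coefficients $\binom{l+\gamma-1}{\gamma-1}$ have generating function $(1-s)^{-\gamma}$. Hence $d_0=1$ and $d_l=0$ for $1\le l\le N$.

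For $l\ge1-\gamma$ we have $c_l=P(l)b(l/N)$, where $P$ is a fixed polynomial of degree $\gamma-1$. The $\gamma$th derivative of $P(s)b(s/N)$ is bounded by $c/N$. This proves (5).

The summands of $L_{g,N}$ have disjoint supports. On the $l$th support, the density of $W$ is at most $P[l-1\le X\le l+\gamma+1]$. The second claim follows from

$$\sum_{l=0}^{2N}(1+l)^{2\gamma-2}P[l-1\le X\le l+\gamma+1]\le cN^{(2\gamma-2-r)_+}E(1+|X|)^r.\qquad\square$$

Our first estimator does not use the law of $\epsilon$:

$$\tilde m=\frac{\sum_iY_iL_{g,N}(W_i)}{\sum_iL_{g,N}(W_i)},\qquad g=K(\cdot/h),\quad h=n^{-1/D},\quad N=\big\lceil h^{-(\beta+1)/(r+1)}\big\rceil. \tag{6}$$

Throughout, a ratio with zero denominator is set to zero.

The remote terms in (5) act like contamination, which suggests a bounded score as in Huber [10]. Bounding the score at level $\tau$ permits a smaller $N$ and multiplies the variance by $\tau^\kappa$. Correcting that score for $\epsilon$ multiplies the variance by $\tau^{3-2\alpha}$. The net factor $\tau^\lambda$ explains the threshold. Fourier corrections for a known noise are used in a related way for mean-shift contamination ([11,12]).

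Fix $M\ge\max(C_3,1)$ and a smooth $G$ whose derivative has compact support. For $0<\tau\le M$, put

$$G_\tau(u)=G(u/\tau)\,b\big(u/(2M)\big),\qquad G^*_\tau(y)=\frac1{2\pi}\int\frac{\hat G_\tau(iv)}{\hat f_\epsilon(-iv)}e^{ivy}dv .$$

We say that $g$ as above *has scale $H$* if $\|g\|_\infty\le c$ and $\|g^{(\gamma)}\|_2^2\le cH^{1-2\gamma}$. For such $g$, define

$$e(H,\tau)=\big(nH^{2\gamma-1}\tau^{2\alpha-1}\big)^{-1/(2+\kappa)},\qquad N=\big\lceil e(H,\tau)^{-1/(r+1)}\big\rceil,$$

$$\hat T_{H,\tau}(g,G,z)=\frac1n\sum_{i=1}^nL_{g,N}(W_i)\,G_\tau^*(Y_i-z).$$

**Lemma 2.** *Assume (E1). If $g$ has scale $H$, $|z|\le M$ and $e(H,\tau)\le1$, then*

$$E\Big|\hat T_{H,\tau}(g,G,z)-\int g(t)\,G\Big(\frac{m(t)-z}\tau\Big)f(t)\,dt\Big|^2\le c\,e(H,\tau)^2 .$$

We call the integral the *target* of $\hat T_{H,\tau}(g,G,z)$.

**Proof.** For each integer $i\ge1$, the squared Sobolev norm of $G_\tau$ of order $i$ is at most $c\tau^{1-2i}$. By interpolation, the same holds for the real order $\alpha\ge1$. Thus (E1) gives $\|G_\tau^*\|_2^2\le c\tau^{1-2\alpha}$. Fubini's theorem and the boundedness of $f_\epsilon$ yield

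$$EG_\tau^*(u+\epsilon)=G_\tau(u),\qquad EG^*_\tau(u+\epsilon)^2\le c\tau^{1-2\alpha}.$$

Condition on $X$, and use the independence of $\delta$ and $\epsilon$. By Lemma 1, the bias is at most $cN^{-1}P[X>N]\le cN^{-r-1}\le c\,e(H,\tau)$. The variance is at most

$$cn^{-1}N^{\kappa(r+1)}H^{1-2\gamma}\tau^{1-2\alpha}\le c\,e(H,\tau)^2.\qquad\square$$

For $\lambda>0$ we now define an estimator $\hat m$ in two versions. Version (a) is for any $\beta$ and uses $\beta'=\min(\beta,1)$. Version (b) is for $1<\beta\le2$ and uses $\beta'=\beta$. Put $h=n^{-1/(D-\beta'\lambda)}$, so that

$$e(h,h^{\beta'})=h^{\beta+1-\beta'}. \tag{7}$$

Let $H_j=2^{-j}H_0$ and $\tau_j=\Lambda H_j^{\beta'}$, and let $J$ be the largest index with $H_J\ge h$. The constants $H_0\le1/4$ and $\Lambda\ge1$ are chosen in Section 4. Take $M=1+C_3+3\sum_{j\ge0}\tau_j$.

**First stage.** This stage shrinks a box around the graph of $m$. With $G(u)=ub(u)$, set

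$$U_j=\hat T_{H_j,\tau_j}\big(K(\cdot/H_j),1,0\big),\qquad V_j(z)=\hat T_{H_j,\tau_j}\big(K(\cdot/H_j),G,z\big),$$

$$S_j(z)=\hat T_{H_j,\tau_j}\big(-K'(\cdot/H_j),G,z\big).$$

Let $\hat u_j(z)$ be the projection of $V_j(z)/U_j$ onto $[-1,1]$, and let $\hat v_j(z)=S_j(z)/U_j$. Start from $z_0=0$. Step $j$ is as follows.

1. In version (b), if $|\hat v_j(z_j)|\ge0.1$, switch to the second stage.
2. Otherwise compute $z_j+\tau_j\hat u_j(z_j)$. If $j=J$, this number is $\hat m$. If $j<J$, round it to a nearest point $z_{j+1}$ of $(\tau_{j+1}/4)\mathbb Z$ and continue.

**Second stage.** A detected slope indicates that $m$ is locally monotone, so we match quantiles of $X$ and $m(X)$. This localizes an idea used for unlinked data in [13]. If the switch occurs at step $j$, write

$$H=H_j,\qquad s=\tau_j/H_j,\qquad \ell=\min\{H/2,\,h^{\beta/(\beta+1)}\},$$

$$\chi(t)=b(2t/H),\qquad \Theta(u)=\int_{-\infty}^uK .$$

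With $\pm$ the sign of $\hat v_j(z_j)$, set

$$\hat\Phi_j^\pm(z)=\hat T_{\ell,1}\big(\chi\,\Theta(\pm\cdot/\ell),1,0\big)-\hat T_{H,sh}(\chi,\Theta,z).$$

Leibniz's rule shows that $\chi\,\Theta(\pm\cdot/\ell)$ has scale $\ell$. Let $\hat m$ be the largest $z\in h^\beta\mathbb Z\cap[z_j-\tau_j,z_j+\tau_j]$ with $\hat\Phi^\pm_j(z)\le0$. If there is none, put $\hat m=z_j-\tau_j$.

In both versions, every step $j$ that is reached satisfies

$$|\hat m-z_j|\le2\sum_{i\ge j}\tau_i\le c\tau_j. \tag{8}$$

## 4. Convergence Rates

**Theorem 1.** *In model (1), for all $\beta>0$ and $r\ge0$, the estimator (6) attains the rate $n^{-2\beta/D}$ on $\mathscr P$.*

**Proof.** Divide the numerator and denominator by $nh$. By (5) and Taylor's formula, their biases for $p(0)$ and $f(0)$ are at most $c(h^\beta+h^{-1}N^{-r-1})\le ch^\beta$. By Lemma 1, their variances are at most $cn^{-1}h^{-2\gamma-1}N^{\kappa(r+1)}\le ch^{2\beta}$. The result follows from Markov's inequality and $f(0)\ge C_2$. $\square$

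**Theorem 2.** *In model (1), suppose that $f_\epsilon$ is known and satisfies (E1), and that $\lambda>0$.*

*(a) For every $\beta>0$, version (a) attains the rate $n^{-2\beta/(D-\min(\beta,1)\lambda)}$ on $\mathscr P$.*

*(b) If $\beta>1$ and (3) holds, version (b) attains the rate $n^{-2\beta/(D-\beta\lambda)}$ on $\mathscr P$.*

**Proof.** We show that $\hat m-m(0)=O_P(h^\beta)$ uniformly on $\mathscr P$.

(1) *One step of the first stage.* Let $\eta\le0.01$ be a small constant depending only on $K$. Choose $H_0$ small and then $\Lambda$ large, so that $\tau_0\ge C_3$ and, for all $j$ and $|t|\le H_j$,

$$\Big|\frac{f(t)}{f(0)}-1\Big|\le\eta,\qquad
\begin{cases}|m(t)-m(0)|\le\eta\tau_j&\text{in version (a)},\\ |m'(t)-m'(0)|\le\eta\tau_j/H_j&\text{in version (b)}.\end{cases} \tag{9}$$

Consider the deterministic set

$$Z_j=\big\{z\in(\tau_j/4)\mathbb Z:\ |m(t)-z|\le\tau_j\text{ for }|t|\le H_j\big\}.$$

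It has at most nine points, and $z_0\in Z_0$. For $z\in Z_j$, put $u=(m(0)-z)/\tau_j$ and, in version (b), $v=m'(0)H_j/\tau_j$. Then $|u|\le1$. The mean value theorem and (9) give $|v|\le2$.

Recall that $G$ is the identity on $[-1,1]$. By (9), the targets of $U_j$, $V_j(z)$ and, in version (b), $S_j(z)$ are

$$H_jf(0)\big(1+O(\eta)\big),\qquad H_jf(0)\big(u+O(\eta)\big),\qquad H_jf(0)\big(v+O(\eta)\big).$$

The implied constants depend only on $K$. Let $\Omega_j$ be the event that these statistics are within $\eta H_jf(0)$ of their targets for all $z\in Z_j$. For small $\eta$, on $\Omega_j$ we have $U_j\ge H_jf(0)/2$ and

$$|\hat u_j(z)-u|\le0.01,\qquad\text{and in version (b)}\quad|\hat v_j(z)-v|\le0.01. \tag{10}$$

Since $e(H_j,\tau_j)\le e(h,h^{\beta'})$, Lemma 2 and (7) give

$$P[\Omega_j^c]\le c\,h^{2(\beta-\beta')}4^{j-J}. \tag{11}$$

Suppose that $j<J$, $z_j\in Z_j$, $\Omega_j$ holds and no switch occurs. Then (9) and (10) give $|m(t)-m(0)|\le0.06\tau_j$ for $|t|\le H_{j+1}$. As $\tau_j\le4\tau_{j+1}$,

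$$|m(t)-z_{j+1}|\le0.07\tau_j+\tau_{j+1}/8\le\tau_{j+1}.$$

Thus $z_{j+1}\in Z_{j+1}$.

(2) *Version (a) with $\beta>1$.* By (11), all of $\Omega_0,\dots,\Omega_J$ hold with probability tending to one. Then $z_J\in Z_J$ and $U_J\ge ch$. For $z\in Z_J$, the target of $V_J(z)-uU_J$ is

$$\tau_J^{-1}\int K(t/H_J)\big(p(t)-m(0)f(t)\big)\,dt=O(h^\beta).$$

Its root mean squared error is also $O(h^\beta)$, by Lemma 2 and (7). Hence, on the event above,

$$|\hat m-m(0)|\le\frac{\tau_J}{U_J}\max_{z\in Z_J}|V_J(z)-uU_J|=O_P(h^\beta).$$

(3) *The cases with $\beta'=\beta$.* Fix an integer $i\ge1$. By (11), the events $\Omega_0,\dots,\Omega_{J-i}$ all hold with probability at least $1-c4^{-i}$. If they hold and step $J-i$ is reached, then $z_{J-i}\in Z_{J-i}$. So (8) gives

$$|\hat m-m(0)|\le c2^{\beta i}h^\beta.$$

Since $i$ is arbitrary, this completes the proof of (a).

In version (b), it remains to treat a switch at some $j<J-i$ on these events. Then $z_j\in Z_j$, the selected sign is that of $m'(0)$, and

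$$0.09\le|m'(0)|H_j/\tau_j\le2. \tag{12}$$

The sequence $H_j/\tau_j$ is geometric with ratio $2^{\beta-1}>1$. So (12) confines $j$ to a deterministic set of bounded size. Fix $j$ in that set. Reflecting $t$ in the targets if necessary, assume that $m'(0)>0$, and write $\hat\Phi=\hat\Phi_j^+$.

(4) *Bias of the second stage.* We have $s=\Lambda H^{\beta-1}\le\Lambda$ and $0.08s\le m'\le3s$ on $[-H,H]$. The targets involve $m$ only on this interval. In computing them, replace $m$ by the $C^1$ extension that is linear on each side of the interval. Put

$$F(t)=\int_t^\infty\chi f,\qquad \Psi=F\circ m^{-1}.$$

The target of $\hat\Phi(z)$ is

$$\int K(w)F(\ell w)\,dw-\int K(w)\Psi(z+shw)\,dw .$$

Since $F'=-f$ on $[-\ell,\ell]$, the first integral equals $F(0)+O(\ell^{\beta+1})=F(0)+O(h^\beta)$.

The $(\beta-1)$-Hölder constants of $\chi f$ and $1/m'$ are at most $c/s$ and $c/s^2$. Also, $1/m'\le c/s$, so $m^{-1}$ has Lipschitz constant at most $c/s$. Hence $\Psi'=-(\chi f/m')\circ m^{-1}$ has $(\beta-1)$-Hölder constant at most $cs^{-\beta-1}$. The second integral is therefore $\Psi(z)+O(s^{-\beta-1}(sh)^\beta)$. Altogether, the target is

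$$\Phi(z)+O(h^\beta/s),\qquad\text{where }\ \Phi(z)=\int_0^{m^{-1}(z)}\chi f .$$

(5) *Estimation error of the second stage.* Since $\beta\le2$, $\alpha\ge1$ and $2+\kappa\le2\gamma$,

$$2\gamma-1+(\beta-1)(2\alpha-1)\ge(\beta-1)(2+\kappa).$$

Together with (7) and $sh\ge h^\beta(H/h)^{\beta-1}$, this yields

$$e(H,sh)\le h(h/H)^{\beta-1}=\Lambda h^\beta/s.$$

If $\ell=H/2$, then $e(\ell,1)\le c\,e(H,sh)$. If $\ell=h^{\beta/(\beta+1)}$, the second inequality in (3) says exactly that $e(\ell,1)\le h^\beta$. By Lemma 2 and part (4),

$$E|\hat\Phi(z)-\Phi(z)|^2\le ch^{2\beta}/s^2.$$

(6) *Location of the root.* For $|z-m(0)|\le2\tau_j=2sH$, the number $\Phi(z)$ has the sign of $z-m(0)$, and

$$|\Phi(z)|\ge\frac{C_2}2\min\Big\{\frac{|z-m(0)|}{3s},\frac H2\Big\}\ge\frac{c|z-m(0)|}s.$$

So $\hat\Phi(z)$ fails to have this strict sign with probability at most $ch^{2\beta}/|z-m(0)|^2$. Summing over the grid points with $ih^\beta\le|z-m(0)|\le2\tau_j$ gives at most $c/i$.

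Because $z_j\in Z_j$, the search interval contains $m(0)$ and lies within $2\tau_j$ of it. If all these signs are correct, then $|\hat m-m(0)|\le(i+1)h^\beta$. A union bound over the indices in (12), combined with part (3), gives

$$P\big[|\hat m-m(0)|>(c2^{\beta i}+i+1)h^\beta\big]\le c4^{-i}+c/i$$

for large $n$. This proves (b). $\square$

**Remark 1.** For $r\ge2\gamma-2$, Theorem 1 gives the rate of [7]. For density estimation under a global Hölder condition and $f(t)\le B|t|^{-r-1}$, with $0<r<2\gamma-2$, the denominator in [6] has the extra term $\beta\kappa$. A moment condition allows narrow remote spikes, and our extra term is $(\beta+1)\kappa$.

## 5. Lower Bound

For a finite signed measure $\mu$ on $\mathbb R^2$, put

$$\mathcal A\mu(w,y)=\int f_\delta(w-t)f_\epsilon(y-z)\,\mu(dt,dz).$$

If $\mu$ is the law of $(X,m(X))$, then $\mathcal A\mu$ is the density of $(W,Y)$. Write $\langle z\rangle$ for the unit mass at $z$, and take $\rho=C_3/2$.

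We split a small change of $m$ into dyadic scales in the response variable. Each part is then repeated periodically in $t$, as far as the moment condition allows. The splitting follows the telescoping idea behind Marchaud's inequality [14].

**Lemma 3.** *Assume (E2). Let $a>0$ be small, and choose the integer $J$ with $\rho/(4k)<2^Ja\le\rho/(2k)$. For $0\le u\le a$, there is a decomposition*

$$\langle u\rangle-\langle0\rangle=\sum_{j=0}^J\nu_{j,u},$$

*measurable in $u$. Each $\nu_{j,u}$ is supported in $[0,\rho]$, has mass zero and total variation at most $c2^{-j}$, and satisfies*

$$\|\nu_{j,u}*f_\epsilon\|_*\le c2^{-j}(2^ja)^{\alpha-1/2}.$$

**Proof.** Let $\ell_0,\dots,\ell_{k-1}$ be the Lagrange polynomials for the nodes $0,\dots,k-1$. Put

$$P_j=\sum_{i=0}^{k-1}\big(\ell_i(2^{-j})-\ell_i(0)\big)\langle i2^ju\rangle .$$

Then $P_0=\langle u\rangle-\langle0\rangle$, and $P_j$ has total variation at most $c2^{-j}$. For every polynomial $Q$ of degree below $k$, we have $\int Q\,dP_j=Q(u)-Q(0)$.

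Set $\nu_{j,u}=P_j-P_{j+1}$ for $j<J$, and $\nu_{J,u}=P_J$. The bound for $j=J$ follows from the first inequality of (E2), because $2^Ja\asymp1$.

For $j<J$ and $u>0$, write $\nu_{j,u}=\sum_{i=0}^{2k-2}c_i\langle i\tau\rangle$ with $\tau=2^ju$. This measure annihilates polynomials of degree below $k$, so $(1-s)^k$ divides $\sum_ic_is^i$. The quotient has coefficients $O(2^{-j})$. Hence $\nu_{j,u}*f_\epsilon$ is a combination of the functions $\Delta_\tau^kf_\epsilon(\cdot-i\tau)$, $0\le i\le k-2$, with such coefficients. Now apply (E2). $\square$

The next lemma lets us work with measures that are not carried by a graph.

**Lemma 4.** *Let $\mu$ be a probability measure on $\mathbb R\times[-C_3,C_3]$ whose first marginal has density $f$. Suppose that, above a bounded interval $I$, it is carried by the graph of a function $m_I$. Then $m_I$ has measurable extensions $m$, bounded by $C_3$, for which the density of $(W,Y)$ under $(m,f)$ is arbitrarily close to $\mathcal A\mu$ in $L^1$.*

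**Proof.** Partition $\mathbb R\setminus I$ into intervals $I'$ of length $\eta$. On each $I'$, the measure $f(t)dt$ has no atoms. A quantile transform $m$ therefore maps it to $\mu(I'\times\cdot)$.

We can then couple $\mu$ with the law of $(X,m(X))$ so that the second coordinates agree and the first differ by at most $\eta$. The $L^1$ distance in question is at most $\sup_{|u|\le\eta}\|f_\delta(\cdot-u)-f_\delta\|_1$, which tends to zero with $\eta$. $\square$

**Theorem 3.** *In model (1), suppose that $f_\epsilon$ is known and satisfies (E2). Let $\beta>0$ and $r\ge0$. Let $B$ be sufficiently large and $C_2$ sufficiently small, in terms of the other fixed parameters. Then (4) holds with*

$$\varepsilon_n=\begin{cases}n^{-2\beta/(D-\beta\lambda_+)},&\lambda\ne0,\\[2pt] \big(n(\log n)^{4+2\kappa}\big)^{-2\beta/D},&\lambda=0.\end{cases}$$

**Proof.** (1) *The perturbation.* Define $h$ by $h^{2\beta}=\varepsilon_n$. Put $a=a_0h^\beta$ for a small constant $a_0$, take $J$ from Lemma 3, and let $\psi(u)=b(4u)$. Let $\mathsf S_u$ denote translation by $u$ in the first coordinate. Put

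$$\Pi=\prod_{i=0}^{\gamma-1}(\mathrm{Id}-\mathsf S_{2^ih})=\sum_{i=0}^{2^\gamma-1}\pi_i\mathsf S_{ih}.$$

The numbers $\pi_i=\pm1$ are the Prouhet–Thue–Morse signs, and $\pi_0=1$.

Fix an integer $R\ge\sigma+1$, and let $N_*=4(R+\gamma+1)$. For $0\le j\le J$, set

$$\omega_j=\big(1+\min(j,J-j)\big)^{-2},\qquad N_j=\begin{cases}(\omega_j2^j/h)^{1/(r+1)},&\kappa>0,\\ N_*,&\kappa=0.\end{cases}$$

Then $\sum_j\omega_j\le4$ and $\omega_j2^j\ge4/9$. For large $n$, it follows that

$$N_j\ge N_*,\qquad h2^{-j}N_j^{r+1}\le c\omega_j,\qquad N_j^{r+2-2\gamma}\le c\Big(\frac h{\omega_j2^j}\Big)^\kappa. \tag{13}$$

Define

$$\zeta_j(dt,dz)=\mathbf 1\{|t|\le h/2\}\,dt\;\nu_{j,a\psi(t/h)}(dz),\qquad \zeta=\sum_{j=0}^J\sum_{l\in\mathbb Z}b(l/N_j)\,\mathsf S_l\Pi\zeta_j .$$

Let $I=[-R-\frac12,R+\frac12]$. On $I$, put

$$m_1(t)=a\sum_{|l|\le R}\ \sum_{i:\,\pi_i=1}\psi\Big(\frac{t-l-ih}h\Big),$$

and define $m_0$ in the same way using the indices with $\pi_i=-1$. Then $m_1(0)-m_0(0)=a$. Both functions have $\beta$-Hölder constant at most $ca_0$.

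Let $\Gamma(m)$ be the image of Lebesgue measure on $I$ under $t\mapsto(t,m(t))$. We have $b(l/N_j)=1$ for $|l|\le R$. So, by Lemma 3, the restriction of $\zeta$ to $I\times\mathbb R$ is $\Gamma(m_1)-\Gamma(m_0)$.

(2) *The two hypotheses.* Let $\zeta^+-\zeta^-$ be the Jordan decomposition of $\zeta$ outside $I\times\mathbb R$. The two parts have equal mass, because every $\nu_{j,u}$ has mass zero. Let $\Xi$ be the product of $q(t)dt$ and the uniform law on $[-2\rho,2\rho]$, where

$$q(t)=\sum_{j=0}^J\omega_jN_j^{-r-1}\,\mathbf 1\{N_j/4\le|t|\le3N_j\}.$$

Note that $q$ vanishes on $I$. With a common normalizing constant $f_0$, define the probability measures

$$\mu_1=f_0\big(\Gamma(m_1)+\zeta^++\Xi\big),\qquad\mu_0=f_0\big(\Gamma(m_0)+\zeta^-+\Xi\big).$$

Thus $\mu_1-\mu_0=f_0\zeta$.

The first marginal of $|\zeta|+\Xi$ has density at most $c\sum_j(2^{-j}+\omega_j)\le c$. By (13),

$$\int(1+|t|)^r\,d(|\zeta|+\Xi)\le c\sum_j\big(h2^{-j}N_j^{r+1}+\omega_j\big)\le c.$$

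Hence $c\le f_0\le1$. The first marginals of $\mu_0$ and $\mu_1$ have bounded densities and bounded $r$th moments, and these densities equal $f_0$ on $I$. For small $a_0$, large $B$ and small $C_2$, every pair obtained from $\mu_0$ or $\mu_1$ by Lemma 4 therefore belongs to $\mathscr P$.

(3) *The distance between the hypotheses.* Let $\xi(t)=t^{\gamma-1}\mathbf 1\{t>0\}/(\gamma-1)!$. Then

$$f_\delta=\mathsf S_{-\gamma/2}(\mathrm{Id}-\mathsf S_1)^\gamma\xi.$$

The operator $\Pi$ annihilates polynomials of degree below $\gamma$. So $\Pi\xi$ is supported in $[0,(2^\gamma-1)h]$ and is bounded by $ch^{\gamma-1}$. Summation by parts gives $\mathcal A\zeta=\sum_jg_j$, where

$$g_j(w,y)=\sum_l\nabla^\gamma\big[b(l/N_j)\big]\,F_j(w+\gamma/2-l,y),$$

$$F_j(w,y)=\int_{-h/2}^{h/2}\Pi\xi(w-t)\,\big(\nu_{j,a\psi(t/h)}*f_\epsilon\big)(y)\,dt,$$

and $\nabla$ acts on $l$. The function $F_j$ vanishes for $|w|>2^\gamma h$. By Lemma 3,

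$$\|F_j(w,\cdot)\|_*\le ch^\gamma2^{-j}(2^ja)^{\alpha-1/2}.$$

The coefficients $\nabla^\gamma[b(l/N_j)]$ are $O(N_j^{-\gamma})$, and they vanish unless $N_j-\gamma\le|l|\le2N_j+\gamma$. So, on the support of $g_j$, the interval $[w-\gamma/2,w+\gamma/2]$ lies in $\{N_j/4\le|t|\le3N_j\}$. There we have

$$\mathcal A\mu_0(w,y)\ge f_0\,\omega_jN_j^{-r-1}\bar f(y).$$

The $O(N_j)$ summands of $g_j$ have disjoint supports. Using (13), we obtain

$$\iint\frac{g_j^2}{\mathcal A\mu_0}\le c\,\omega_j^{-1}N_j^{r+2-2\gamma}h^{2\gamma+1}4^{-j}(2^ja)^{2\alpha-1}\le c\,\omega_j^{-1-\kappa}\,2^{-j\lambda}\,h^{D-\beta\lambda}.$$

The last step uses $D-\beta\lambda=2\gamma+1+\kappa+\beta(2\alpha-1)$. By Minkowski's inequality,

$$\chi^2(\mathcal A\mu_1,\mathcal A\mu_0)\le ch^{D-\beta\lambda}\Big(\sum_{j=0}^J\big(1+\min(j,J-j)\big)^{1+\kappa}\,2^{-j\lambda/2}\Big)^2.$$

The sum is $O(1)$ if $\lambda>0$. It is $O(2^{-J\lambda/2})=O(h^{\beta\lambda/2})$ if $\lambda<0$, and $O((\log n)^{2+\kappa})$ if $\lambda=0$. In every case, our choice of $h$ gives $\chi^2\le c/n$.

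(4) *Conclusion.* The $\chi^2$ divergence between the $n$-fold products is bounded by a constant $c'$. Every test between them thus has maximal error probability at least $e^{-c'}/4$ ([15], Theorem 2.2).

Apply Lemma 4 with $L^1$ error at most $n^{-2}$. This gives two members of $\mathscr P$ whose values $m(0)$ differ by $a$, and it changes the error probabilities by at most $1/n$. Under one of these two members, any estimator errs by at least $a/2$ with probability bounded away from zero. $\square$

The two pairs may also be taken infinitely differentiable on $\mathbb R$. Mollifying $m$ and $f$ at a small enough scale preserves the required bounds, and it changes $m(0)$ and the observed laws arbitrarily little.

Theorems 1–3 answer the question of the introduction.

**Corollary 1.** *Let $B$ and $C_2$ be as in Theorem 3. For normal $\epsilon$, the minimax rate is $n^{-2\beta/D}$. If $f_\epsilon$ is known and satisfies (E1) and (E2) with the same $\alpha\ge1$, the following hold.*

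*(a) If $2\alpha-3>\kappa$, the minimax rate is $n^{-2\beta/D}$.*

*(b) If $2\alpha-3=\kappa$, this rate is optimal up to a power of $\log n$.*

*(c) If $2\alpha-3<\kappa$, a polynomially faster rate is attainable for every $\beta>0$. Under (3), the minimax rate is*

$$n^{-2\beta/(2\gamma+1+\kappa+\beta(2\alpha-1))}.$$

**Proof.** For normal errors, use Theorem 1 and apply Theorem 3 with $\alpha$ so large that $\lambda<0$, as Example 3 permits. Parts (a) and (b) follow from Theorems 1 and 3. Part (c) follows from Theorems 2 and 3. $\square$

**Remark 2.** For Laplace errors, the condition in (c) reads $r<\gamma-3/2$. Take $\gamma=3$ and $\beta=2$, for example. With four design moments, normal and Laplace errors both give the rate $n^{-4/11}$. With no moment condition, the minimax rates are $n^{-4/23}$ and $n^{-4/17}$, respectively.

**Remark 3.** Without covariate errors, gamma response errors improve the rate when their shape is below $2$ ([8,9]). In model (1), the critical shape is $(3+\kappa)/2$. It grows with the multiplicity of the zeros and with the weight of the design tails, and it can be arbitrarily large.

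**Remark 4.** Let $r\ge2\gamma-2$, the setting of [7]. Corollary 1 confirms the optimality stated in Remark 5 of [7] as a worst case over the law of $\epsilon$. That optimality does not hold for each known law. For centred exponential errors and $\beta\le2$, the minimax rate is $n^{-2\beta/(\beta+2\gamma+1)}$.

**Remark 5.** If $\lambda>0$ and (3) fails, we have not determined the exact rate. It lies between $n^{-2\beta/(D-\beta\lambda)}$ and $n^{-2\beta/(D-\lambda)}$. We also leave open the logarithmic factor at $\lambda=0$, and adaptation to unknown $f_\epsilon$, $\beta$ and $r$.
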